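\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Ortho}{Ortho}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}

\title[Real Bicontractive Projections]{Real Bicontractive Projections: Singular Value\\ Invariance and Symmetry on JB$^*$-Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear projection $P$ is bicontractive if $P$ and $I-P$ both have norm at most one. Friedman and Russo proved in 1987 that on a complex JB$^*$-triple this forces $2P-I$ to be an isometry. Their argument does not extend to real scalars, where (i) complexification can increase the norm of $P$ and (ii) the range of $P$ need not be closed under the triple product. We prove that $2P-I$ is nevertheless an isometry on every real JB$^*$-triple. This solves the bicontractive projection problem for real C$^*$-algebras, JB-algebras and spaces of real operators, with no positivity or unitality assumption. The idea comes from the intrinsic Muon optimizer: the right class of subspaces is the singular value invariant ones, which contain the answers of the spectral linear maximization oracle. For real matrices, we show that all Schatten norms other than the Frobenius norm have the same bicontractive projections. Finally, we construct a bicontractive projection whose range is not isometric to any real JB$^*$-triple. Thus the contractive projection principle fails over the reals even if the triple product may be chosen freely.
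\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many familiar projections are built in the same way, by averaging the identity with an isometric involution. The symmetric part of a matrix, the real part of a complex matrix and the even part of a function are examples. Such a projection is called \emph{symmetric}. It is always \emph{bicontractive}: $\|P\|\le1$ and $\|I-P\|\le1$. The second inequality says that $Px$ is a point of the range nearest to $x$, as in the Fan--Hoffman theorem~\cite{FH}. The \emph{bicontractive projection problem} asks whether, on a given class of spaces, every bicontractive projection is symmetric. The answer is yes for $L_p$-spaces~\cite{BL}, complex Schatten classes~\cite{AF}, and complex JB$^*$-triples~\cite{FR84,FR87}, a class containing all complex C$^*$-algebras.

However, real matrices with the spectral norm, Hermitian operators, and real C$^*$-algebras are only real Banach spaces. They belong to the class of real JB$^*$-triples~\cite{IKR}, for which the problem has, to our knowledge, remained open. An example of Stach\'o~\cite{St01}, a real-orthogonal projection of $\CC^2$ onto a tilted real plane, exposes two obstacles:

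\begin{itemize}[leftmargin=0.3in]
\item \textbf{(O1) Complexification loses contractivity.} Stach\'o's projection is bicontractive, but its extension to the complexified triple is not even contractive. So the real problem cannot be reduced to the complex one in this way.
\item \textbf{(O2) The algebra behind the complex proof is false.} Over $\CC$, the range of $P$ is a subtriple and $P$ is a conditional expectation onto it. In Stach\'o's example the range is not a subtriple, and the projected triple product violates the Jordan identity.
\end{itemize}
Earlier real results avoid these obstacles by assuming commutativity~\cite{BL}, or by assuming that $P$ is unital and positive~\cite{RY,Sto}.

We remove these assumptions using an idea from matrix optimization. Li et al.~\cite{iMuon} single out the \emph{singular value (SV) invariant} subspaces, because the linear maximization oracle (LMO) of the spectral norm, queried at a point of such a subspace, answers with a point of the same subspace. Over $\RR$, SV-invariance is strictly weaker than being a subtriple, and Stach\'o's plane satisfies it. We run their implication backwards. Bicontractivity keeps the answers of the LMO in the range of $P$, and these answers are plentiful enough to control the functional calculus on singular values. Our main contributions are:

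\begin{itemize}[leftmargin=0.3in]
\item \textbf{Solution of the real bicontractive projection problem (Section~\ref{sec:main}).} Every bicontractive projection on a real JB$^*$-triple is symmetric, and its range and kernel are SV-invariant.
\item \textbf{Matrices and operator algebras (Section~\ref{sec:appl}).} We characterize the bicontractive projections on real matrices for every Schatten norm with $p\ne2$, and on real C$^*$-algebras and JB-algebras.
\item \textbf{Stability (Section~\ref{sec:stab}).} Nearly bicontractive projections are nearly symmetric, uniformly over all real JB$^*$-triples.
\item \textbf{A counterexample (Section~\ref{sec:example}).} Stach\'o's plane is Euclidean, so it is a real JB$^*$-triple for a different product. We give a bicontractive projection whose range admits no such product.
\end{itemize}

\section{Background and related work}\label{sec:setup}

This section recalls real JB$^*$-triples (Section~\ref{sub:triples}), their LMO (Section~\ref{sub:lmo}), and earlier work on projections and isometries (Section~\ref{sub:related}). Maps and functionals are real-linear, composition is written as juxtaposition, and $B_Y$ is the closed unit ball of $Y$. Sources for the standard facts (F1)--(F4) are given in Appendix~\ref{app:facts}.

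\subsection{Real JB$^*$-triples}\label{sub:triples}

A \emph{real JB$^*$-triple} $E$ is a norm-closed real subspace of a complex JB$^*$-triple that is closed under the triple product~\cite{IKR}. The model to keep in mind is a real space of Hilbert space operators with $\{x,y,z\}=\frac12(xy^*z+zy^*x)$. The bidual $W=E^{**}$ is a real JB$^*$-triple containing $E$ as a subtriple, and its product is separately weak$^*$-continuous. We put $W_*=E^*$ and write
\[
L(a,b)x=\{a,b,x\},\qquad Q(a)x=\{a,x,a\},\qquad x^{[3]}=\{x,x,x\}.
\]
The expression $S(a,b)x=\{a,b,x\}+\{b,a,x\}+\{a,x,b\}$ is symmetric in $a,b,x$, and
\begin{equation}\label{eq:cube}
S(a,a)a=3a^{[3]},\qquad (a+b)^{[3]}=a^{[3]}+S(a,a)b+S(b,b)a+b^{[3]}.
\end{equation}

A \emph{tripotent} is an element $v$ with $v^{[3]}=v$. For operators, this means a partial isometry. A tripotent $v\in W$ gives the Peirce decomposition
\[
W=W_+(v)\oplus W_-(v)\oplus W_1(v)\oplus W_0(v),
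\]
on whose summands $L(v,v)$ acts as $1,1,\frac12,0$ and $Q(v)$ acts as $1,-1,0,0$. Put $T(v)=W_-(v)\oplus W_1(v)$, and let $\alpha_v,\pi_v,\omega_v$ be the projections onto $W_+(v),T(v),W_0(v)$ in this decomposition. They are weak$^*$-continuous, and
\begin{equation}\label{eq:Svv}
S(v,v)=2L(v,v)+Q(v)=3\alpha_v+\pi_v .
\end{equation}
For the real matrix $v=\diag(I_r,0)$, the space $W_+(v)$ consists of the symmetric upper left blocks and $W_0(v)$ of the lower right blocks. The remaining space $T(v)$ is tangent to the manifold of partial isometries.

\begin{enumerate}[label=(F\arabic*),leftmargin=0.5in]
\item We have $\|x^{[3]}\|=\|x\|^3$. For $a,b\in W$, the operator $\delta=L(a,b)-L(b,a)$ generates a group $e^{t\delta}$ of isometries of $W$.
\item The projections $\alpha_v$ and $\omega_v$ are contractive, and $\{x\in B_W:\alpha_vx=v\}=v+B_{W_0(v)}$. If $w\in W_0(v)$ is a tripotent, then $v\in W_0(w)$, the sum $v+w$ is a tripotent, and $\alpha_w\omega_v=\alpha_w$.
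\end{enumerate}

\subsection{The spectral LMO and singular value invariance}\label{sub:lmo}

If $M=U\Sigma V^\top$ is a compact SVD, then $\Ortho(M)=UV^\top$ maximizes $\inner{\cdot}{M}$ over the spectral unit ball. In a triple, this role is played by the support tripotent.

\begin{enumerate}[label=(F\arabic*),leftmargin=0.5in,start=3]
\item Each $f\in W_*$ has a tripotent $s(f)$, with $s(0)=0$, such that $f=f\alpha_{s(f)}$ and
\begin{equation}\label{eq:lmo}
\argmax_{x\in B_W}f(x)=s(f)+B_{W_0(s(f))}.
\end{equation}
\item $W_+(v)$ is a JBW-algebra with unit $v$, and its idempotents are tripotents. Call $f\in W_*$ \emph{$v$-positive} if $f(v)=\|f\|$. In that case $f=f\alpha_v$, and $s(f)$ is an idempotent of $W_+(v)$. Every $f\in W_*$ with $f=f\alpha_v$ is uniquely a difference $f_+-f_-$ of $v$-positive functionals with $\|f\|=\|f_+\|+\|f_-\|$, and $s(f)=s(f_+)-s(f_-)$.
\end{enumerate}

\begin{definition}
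A closed subspace $\mathcal S$ of a real JB$^*$-triple is \emph{SV-invariant} if $x^{[3]}\in\mathcal S$ for all $x\in\mathcal S$.
\end{definition}

For real matrices this agrees with \cite[Definition~3.2]{iMuon}, which allows any function to be applied to the nonzero singular values. Indeed, a subspace closed under cubes is closed under $S$ by polarization. It therefore contains all odd powers $(xx^\top)^kx$ of its elements, and we can interpolate by odd polynomials. The fact that the LMO stays inside such a subspace is part of \cite[Proposition~3.4]{iMuon}. That paper uses it to derive closed-form optimizer updates, and does not consider bicontractive projections.

\subsection{Projections and isometries on triples}\label{sub:related}

\textbf{Complex scalars.} The range of a contractive projection on a complex JB$^*$-triple is a JB$^*$-triple for the product $P\{x,y,z\}$~\cite{St82,Kaup}. This is the \emph{contractive projection principle}. The closest predecessor of our main theorem is the result of Friedman and Russo~\cite{FR84,FR87} that complex bicontractive projections are symmetric. Studying a projection through the supports of its invariant functionals and their Peirce projections is also their method, and Section~\ref{sub:oracle} adapts it. Blecher and Neal~\cite{BN} study related questions on nonselfadjoint algebras under a positivity hypothesis.

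\textbf{Real scalars.} Isometries of real JB$^*$-triples preserve cubes~\cite{IKR}, but need not preserve the triple product. A surjective linear isometry $E\to E'$ of real JB$^*$-triples does preserve the triple product in each of the following cases:
\begin{enumerate}[label=(I\arabic*),leftmargin=0.5in]
\item $E$ and $E'$ are real C$^*$-algebras~\cite{CDRV};
\item $E$ and $E'$ are JB-algebras~\cite{IR};
\item $E^{**}$ has no real or complex Cartan factor of rank one as a direct summand~\cite{FMP}.
\end{enumerate}
These three results are used only in Corollary~\ref{cor:alg} and Theorem~\ref{thm:example}.

\section{The bicontractive projection theorem}\label{sec:main}

We work with the symmetrized product $S$ instead of the triple product, which deals with (O2). We never complexify $P$, which deals with (O1).

\subsection{Formulation}

\begin{theorem}[Bicontractive projections are symmetric]\label{thm:main}
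Let $P$ be a bounded projection on a real JB$^*$-triple $E$, and let $\theta=2P-I$. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $P$ is bicontractive;
\item $P$ commutes with $S(a,a)$ whenever $a$ lies in the range or in the kernel of $P$;
\item $\theta(x^{[3]})=(\theta x)^{[3]}$ for all $x\in E$;
\item $\theta$ is an isometry.
\end{enumerate}
In this case the range and the kernel of $P$ are SV-invariant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The new implication is (a)$\Rightarrow$(b), and it rests on the three propositions below. In them, $P$ is a weak$^*$-continuous bicontractive projection on $W=E^{**}$, and
\[
R=PW,\qquad N=\ker P,\qquad F=\{f\in W_*:fP=f\}.
\]
Each statement also applies to $I-P$.

\subsection{Preservation of the LMO}\label{sub:oracle}

\begin{proposition}[The LMO stays in the range]\label{prop:oracle}
If $f\in F$, then $s(f)\in R$.
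\end{proposition}

Applying this to both $P$ and $I-P$ shows that $P$ respects the block structure at each tripotent of its range.

\begin{proposition}[Block decoupling]\label{prop:blocks}
Let $v\in R$ be a tripotent. Then $P$ commutes with $\alpha_v$, $\pi_v$ and $\omega_v$. The space $R\cap W_+(v)$ is the weak$^*$-closed span of the idempotents it contains, and $R\cap W_0(v)$ is the weak$^*$-closed span of the tripotents it contains.
\end{proposition}

The proofs are in Appendices~\ref{app:oracle} and~\ref{app:blocks}. By~\eqref{eq:Svv}, condition (b) now holds when $a$ is a tripotent.

\subsection{From tripotents to arbitrary elements}

At this stage we do not know that the spectral tripotents of an element of $R$ lie in $R$, so the spectral theorem is not available. Instead, we show that a quadratic identity valid on the tripotents of $R$ is valid on all of $R$.

\begin{proposition}[Polarization]\label{prop:polar}
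Let $\beta$ be a bounded symmetric bilinear form on $R$ that is weak$^*$-continuous in each variable. If $\beta(v,v)=0$ for every tripotent $v\in R$, then $\beta=0$.
\end{proposition}

The proof is in Appendix~\ref{app:polar}. Its main point is that~\eqref{eq:lmo} describes $s(f)$ by the norm alone, as the center of the set of maximizers. Hence isometries of $R$ carry answers of the LMO to answers of the LMO, and produce curves of tripotents inside $R$.

\section{Application to matrices and operator algebras}\label{sec:appl}

\textbf{Real matrices.\ } In finite dimensions, Theorem~\ref{thm:main} extends from the spectral norm to the other Schatten norms. The complex case is due to Arazy and Friedman~\cite{AF}.

\begin{theorem}[Schatten norms]\label{thm:matrix}
Let $P$ be a projection on $\RR^{m\times n}$, and let $1\le p\le\infty$ with $p\ne2$. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
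\item $P$ is bicontractive for the Schatten $p$-norm;
\item $P$ is orthogonal for the Frobenius inner product, and its range and kernel are SV-invariant;
\item $2P-I$ preserves singular values;
\item $P$ is bicontractive for every unitarily invariant norm.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:matrix}.

\textbf{Real C$^*$-algebras and JB-algebras.\ } Here the full conclusion of Friedman and Russo holds. In particular, it holds for real-linear projections on complex C$^*$-algebras.

\begin{corollary}\label{cor:alg}
Let $E$ be a real C$^*$-algebra, a JB-algebra, or a real JB$^*$-triple as in \textup{(I3)}. The bicontractive projections on $E$ are exactly the maps $\frac12(I+\theta)$, where $\theta$ is a triple automorphism with $\theta^2=I$. Their ranges and kernels are subtriples.
\end{corollary}

\textbf{Preduals.\ } The next statement covers real trace class operators and the preduals of real von Neumann algebras and JBW-algebras.

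\begin{corollary}\label{cor:dual}
Let $X$ be a real Banach space such that $X^*$ or $X^{**}$ is linearly isometric to a real JB$^*$-triple. Then every bicontractive projection on $X$ is symmetric.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Stability}\label{sec:stab}

Because Theorem~\ref{thm:main} has no separability or dimension hypothesis, it yields a uniform approximate version.

\begin{theorem}[Dimension-free stability]\label{thm:stab}
For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $P$ is a projection on any real JB$^*$-triple and $\max\{\|P\|,\|I-P\|\}\le1+\eta$, then $\|2P-I\|\le1+\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:stab}.

\begin{remark}
As $\varepsilon\to0$, the constant $\eta$ is at most of order $\varepsilon^2$. On the Euclidean plane, $P=\left(\begin{smallmatrix}1&t\\0&0\end{smallmatrix}\right)$ has $\|P\|=\|I-P\|=\sqrt{1+t^2}$ and $\|2P-I\|=|t|+\sqrt{1+t^2}$.
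\end{remark}

\section{A counterexample}\label{sec:example}

One might hope to repair the contractive projection principle over $\RR$ by giving the range some other triple product. This is impossible in general, even for symmetric projections.

Let $H\subset\CC^{2\times4}$ be the matrices whose second row is zero. Under the spectral norm, $H$ is a real Euclidean space of dimension $8$. With the supremum norm and the pointwise product,
\[
E=\{x\in C([-1,2],\CC^{2\times4}):x(t)\in H\text{ for }0\le t\le1\}
\]
is a real JB$^*$-triple. Consider the isometric involutions $\theta_-(Z)=Z\diag(1,1,-1,-1)$ and $\theta_+(Z)=\overline Z$ of $\CC^{2\times4}$. Each restricts to an orthogonal reflection of $H$ in a real $4$-plane containing the matrix unit $e=E_{11}$. The set of such planes is path connected. So there is a continuous path $(\theta_t)_{0\le t\le1}$ of such reflections from $\theta_-|_H$ to $\theta_+|_H$. Put $\theta_t=\theta_-$ for $t<0$ and $\theta_t=\theta_+$ for $t>1$, and define
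\begin{equation}\label{eq:example}
(Px)(t)=P_t\,x(t),\qquad P_t=\tfrac12(I+\theta_t).
\end{equation}

\begin{theorem}[A range with no triple product]\label{thm:example}
The map~\eqref{eq:example} is a bicontractive projection on $E$. Its range is not linearly isometric to any real JB$^*$-triple.
\end{theorem}

The proof is in Appendix~\ref{app:example}.

\begin{remark}[C$^*$-algebras]
The space $E$ is the upper right $2\times4$ corner of the C$^*$-algebra of continuous functions $[-1,2]\to\CC^{6\times6}$ whose second row and column vanish on $[0,1]$. Composing $P$ with the corner map gives a contractive real-linear projection on a separable C$^*$-algebra with the same range.
\end{remark}

\section{Conclusion}

The theorem of Friedman and Russo has a metric part and an algebraic part, and these separate over the reals. The metric part holds in full: bicontractive projections are symmetric. The algebraic part holds once subtriples are replaced by SV-invariant subspaces, and Theorem~\ref{thm:example} shows that such a replacement is needed even up to isometry. Appendix~\ref{app:limits} lists what is not covered.

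\begin{thebibliography}{99}
\bibitem{AS} E. M. Alfsen and F. W. Shultz. \emph{Geometry of State Spaces of Operator Algebras}. Birkh\"auser, 2003.
\bibitem{AF} J. Arazy and Y. Friedman. Contractive projections in $C_1$ and $C_\infty$; Contractive projections in $C_p$. \emph{Mem. Amer. Math. Soc.}, no.~200, 1978, and no.~459, 1992.
\bibitem{BL} S. J. Bernau and H. E. Lacey. Bicontractive projections and reordering of $L_p$-spaces. \emph{Pacific J. Math.} 69, 1977.
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BN} D. P. Blecher and M. Neal. Contractive projections and real positive maps on operator algebras. arXiv:1905.05836, 2019.
\bibitem{BNPS} D. P. Blecher, M. Neal, A. M. Peralta, and S. Su. $M$-ideals, yet again: the case of real JB$^*$-triples. \emph{J. Geom. Anal.} 35, 2025.
\bibitem{CDRV} C.-H. Chu, T. Dang, B. Russo, and B. Ventura. Surjective isometries of real C$^*$-algebras. \emph{J. London Math. Soc.} 47, 1993.
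\bibitem{Din} S. Dineen. Complete holomorphic vector fields on the second dual of a Banach space. \emph{Math. Scand.} 59, 1986.
\bibitem{ER} C. M. Edwards and G. T. R\"uttimann. The facial and inner ideal structure of a real JBW$^*$-triple. \emph{Math. Nachr.} 222, 2001.
\bibitem{FH} K. Fan and A. J. Hoffman. Some metric inequalities in the space of matrices. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{FMP} F. J. Fern\'andez-Polo, J. Mart\'inez, and A. M. Peralta. Surjective isometries between real JB$^*$-triples. \emph{Math. Proc. Cambridge Philos. Soc.} 137, 2004.
\bibitem{FR84} Y. Friedman and B. Russo. Conditional expectation without order. \emph{Pacific J. Math.} 115, 1984.
\bibitem{FR85} Y. Friedman and B. Russo. Structure of the predual of a JBW$^*$-triple. \emph{J. Reine Angew. Math.} 356, 1985.
\bibitem{FR87} Y. Friedman and B. Russo. Conditional expectation and bicontractive projections on Jordan C$^*$-algebras and their generalizations. \emph{Math. Z.} 194, 1987.
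\bibitem{HWW} P. Harmand, D. Werner, and W. Werner. \emph{$M$-Ideals in Banach Spaces and Banach Algebras}. Lecture Notes in Math. 1547, Springer, 1993.
\bibitem{IKR} J. M. Isidro, W. Kaup, and A. Rodr\'iguez-Palacios. On real forms of JB$^*$-triples. \emph{Manuscripta Math.} 86, 1995.
\bibitem{IR} J. M. Isidro and A. Rodr\'iguez-Palacios. Isometries of JB-algebras. \emph{Manuscripta Math.} 86, 1995.
\bibitem{Kaup} W. Kaup. Contractive projections on Jordan C$^*$-algebras and generalizations. \emph{Math. Scand.} 54:95--100, 1984.
\bibitem{iMuon} Y. Li, B. L. Pandey, R. Sah, A. Han, C. Mostajeran, P. Jawanpuria, and B. Mishra. iMuon: Intrinsic spectral optimization on Riemannian matrix manifolds. arXiv:2605.09238, 2026.
\bibitem{PS} A. M. Peralta and L. L. Stach\'o. Atomic decomposition of real JBW$^*$-triples. \emph{Q. J. Math.} 52, 2001.
\bibitem{RY} A. G. Robertson and M. A. Youngson. Positive projections with contractive complement on Jordan algebras. \emph{J. London Math. Soc.} 25, 1982.
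\bibitem{St82} L. L. Stach\'o. A projection principle concerning biholomorphic automorphisms. \emph{Acta Sci. Math. (Szeged)} 44, 1982.
\bibitem{St01} L. L. Stach\'o. A counterexample concerning contractive projections of real JB$^*$-triples. \emph{Publ. Math. Debrecen} 58:223--230, 2001.
\bibitem{Sto} E. St\o rmer. Positive projections with contractive complement on C$^*$-algebras. \emph{J. London Math. Soc.} 26, 1982.
\end{thebibliography}

\appendix

\section{Limitations}\label{app:limits}

For $1<p<\infty$, we treat Schatten norms only in finite dimensions. We do not classify the bicontractive projections of an arbitrary single unitarily invariant norm. Theorem~\ref{thm:stab} is proved by compactness and gives no explicit value of $\eta$.

\section{Sources for the Background Facts}\label{app:facts}

By~\cite{IKR}, $W=E^{**}$ is the fixed space of a weak$^*$-continuous conjugation $\tau$ of a complex JBW$^*$-triple. Each $f\in W_*$ extends, with the same norm, to a normal complex-linear functional compatible with $\tau$. The support of the extension is unique, so it is fixed by $\tau$ and lies in $W$. Thus (F1)--(F4) are restrictions of the corresponding complex facts. Direct real treatments are in~\cite{ER,PS}.

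In (F1), $\delta$ is a derivation by the Jordan identity, and triple automorphisms are isometric. Fact (F2) consists of the Peirce rules and the norm properties of Peirce projections in \cite[Section~1]{FR85}. The support tripotent is constructed in \cite[Proposition~2]{FR85}, where $f$ is shown to be positive and faithful on $W_+(s(f))$. So $x\in B_W$ maximizes $f$ exactly when $\alpha_{s(f)}x=s(f)$, and (F2) gives~\eqref{eq:lmo}. Fact (F4) combines \cite[Proposition~1]{FR85} with the orthogonal decomposition of normal functionals on a JBW-algebra \cite[Chapter~2]{AS}. For its last formula, note that the maximizers of $f$ are the common maximizers of $f_+$ and $-f_-$, and that this set has center $s(f_+)-s(f_-)$.

\section{Proofs of Main Results}

We write $P'=I-P$ throughout.

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

\begin{proof}
Let $v=s(f)$. Since $\|Pv\|\le1$ and $f(Pv)=f(v)$, formula~\eqref{eq:lmo} gives $Pv=v+y$ with $y\in W_0(v)$. Here $y=-P'v$, so $P'y=y$. Suppose $y\ne0$. By (F2), $x=v-y/\|y\|$ lies in $B_W$. But $P'x=-y-y/\|y\|$ has norm $1+\|y\|$, which contradicts $\|P'\|\le1$. Hence $Pv=v$.
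\end{proof}

\subsection{Proof of Proposition~\ref{prop:blocks}}\label{app:blocks}

We need two lemmas. The second is the known neutrality of $\omega_v$~\cite{FR85}, with a short proof included.

\begin{lemma}[Commutation criterion]\label{lem:comm}
Let $\Pi$ be a weak$^*$-continuous projection on $W$ with range $Y$. Suppose that every $h\in W_*$ with $h=h\Pi$ satisfies
\[
\textup{(i) } s(h)\in Y,\qquad\textup{(ii) } hP=hP\Pi .
\]
Then $P\Pi=\Pi P$, and $R\cap Y$ is the weak$^*$-closed span of $\{s(f):f\in F,\ f=f\Pi\}$.
\end{lemma}

\begin{proof}
Let $Y_P$ be this weak$^*$-closed span, and define $Y_{P'}$ in the same way from $P'$. By (i) and Proposition~\ref{prop:oracle}, $Y_P\subset R\cap Y$ and $Y_{P'}\subset N\cap Y$.

Let $g\in W_*$ vanish on $Y_P+Y_{P'}$, and put $h=g\Pi$, which agrees with $g$ on $Y$. By (ii), $f=hP$ lies in $F$ and satisfies $f=f\Pi$. So $s(f)\in Y_P$, and
\[
\|f\|=f(s(f))=h(Ps(f))=h(s(f))=0 .
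\]
Condition (ii) also holds for $P'$, so in the same way $hP'=0$. Thus $h=0$, and $g$ vanishes on $Y$.

By the Hahn--Banach theorem, $Y_P+Y_{P'}$ is weak$^*$-dense in $Y$. Since $P$ is weak$^*$-continuous, $PY=Y_P\subset Y$. This gives $R\cap Y=Y_P$ and $P\Pi=\Pi P\Pi$. Finally, (ii) says that $\Pi P=\Pi P\Pi$.
\end{proof}

\begin{lemma}[Neutrality]\label{lem:neutral}
Let $v$ be a tripotent and let $g\in W_*$ satisfy $\|g\omega_v\|=\|g\|$. Then $s(g)\in W_0(v)$ and $g=g\omega_v$.
\end{lemma}

\begin{proof}
The element $x=\omega_v\,s(g\omega_v)$ lies in $B_{W_0(v)}$ and has $g(x)=\|g\|$. By (F2), $\|x\pm v\|\le1$. Hence $g(v)=0$, and both $x+v$ and $x-v$ maximize $g$. Put $w=s(g)$. By~\eqref{eq:lmo}, their difference $2v$ lies in $W_0(w)$. Now (F2) and (F3) give $w\in W_0(v)$ and $g=g\alpha_w=g\alpha_w\omega_v=g\omega_v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
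Write $\alpha=\alpha_v$ and $\omega=\omega_v$.

\emph{Step 1: The block $W_+(v)$.}
We apply Lemma~\ref{lem:comm} to $\Pi=\alpha$. Condition (i) is contained in (F4). If $h$ is $v$-positive, then
\[
\|hP\|\le\|h\|=h(v)=(hP)(v).
\]
So $hP$ is $v$-positive with the same norm as $h$, and in particular $hP=hP\alpha$. Taking differences gives (ii). Thus $P$ commutes with $\alpha$.

Let $f\in F$ satisfy $f=f\alpha$. Then $f=f_+P-f_-P$ is another decomposition as in (F4), so uniqueness gives $f_\pm\in F$. Hence $s(f)=s(f_+)-s(f_-)$ is a difference of idempotents lying in $R$. By Lemma~\ref{lem:comm}, such idempotents span a weak$^*$-dense subspace of $R\cap W_+(v)$.

\emph{Step 2: Invariance of $W_0(v)$.}
Let $z\in B_{W_0(v)}$. The element $v+Pz=P(v+z)$ lies in $B_W$, and $\alpha(v+Pz)=v+P\alpha z=v$ by Step~1. By (F2), $Pz\in W_0(v)$. Therefore
\[
P\omega=\omega P\omega\qquad\text{and}\qquad P'\omega=\omega P'\omega .
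\]

\emph{Step 3: The block $W_0(v)$.}
We apply Lemma~\ref{lem:comm} to $\Pi=\omega$. Condition (i) follows from Lemma~\ref{lem:neutral}. For (ii), let $h=h\omega$ and write $h=g+g'$, where $g=hP\omega$ and $g'=hP'\omega$. Step~2 gives $gP\omega=hP\omega P\omega=hP\omega=g$. Hence
\[
\|gP\|\le\|g\|=\|(gP)\omega\|\le\|gP\| .
\]
Lemma~\ref{lem:neutral}, applied to $gP$, yields $gP=gP\omega=g$. Since $P'$ is also contractive, the same argument gives $g'P'=g'$, that is, $g'P=0$. So $hP=g=hP\omega$, which is (ii).

Thus $P$ commutes with $\omega$, and tripotents span a weak$^*$-dense subspace of $R\cap W_0(v)$. Finally, $P$ commutes with $\pi_v=I-\alpha-\omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:polar}}\label{app:polar}

The next lemma supplies curves of tripotents. The compression of $\delta$ in its proof is the linear case of Stach\'o's projection principle~\cite{St82}.

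\begin{lemma}[Tangent directions]\label{lem:curve}
Let $f\in F$, $v=s(f)$ and $z\in R\cap T(v)$. There is a norm-differentiable curve $v_t$ of tripotents in $R$ with $v_0=v$ and $\dot v_0=z$.
\end{lemma}

\begin{proof}
Write $z=z_-+z_1$ with $z_-\in W_-(v)$ and $z_1\in W_1(v)$. Put $y=\frac12z_-+2z_1$ and $\delta=L(y,v)-L(v,y)$. Then
\[
\delta v=L(v,v)y-Q(v)y=z .
\]
Define $U_t=e^{tP\delta P}P$. It is weak$^*$-continuous, being a norm limit of weak$^*$-continuous operators. Since $Pe^{t\delta/k}P=P+\frac tkP\delta P+O(k^{-2})$, we have $U_t=\lim_k(Pe^{t\delta/k}P)^k$ in norm. So $\|U_t\|\le1$ by (F1). As $U_tU_{-t}=P$, each $U_t$ restricts to a surjective isometry of $R$.

For $g\in F$, let $K(g)$ be the set of maximizers of $g$ on $B_R$. By Proposition~\ref{prop:oracle} and~\eqref{eq:lmo},
\[
K(g)=s(g)+B_{R\cap W_0(s(g))}.
\]
This set is symmetric about $s(g)$, and a nonempty bounded set has at most one center of symmetry. Now $fU_{-t}\in F$, and $U_t$ maps $K(f)$ onto $K(fU_{-t})$. Therefore $v_t=U_tv$ equals $s(fU_{-t})$, which is a tripotent in $R$. Its derivative at $0$ is $P\delta v=z$.
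\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polar}]
Fix $f\in F$ and let $v=s(f)\in R$. By Proposition~\ref{prop:blocks},
\[
R=(R\cap W_+(v))\oplus(R\cap W_0(v))\oplus(R\cap T(v)).
\]
We show that $\beta(v,\cdot)$ vanishes on each summand.

If $e\in R$ is an idempotent of $W_+(v)$, then $v$, $e$ and $v-e$ are tripotents in $R$. So $0=\beta(v-e,v-e)=-2\beta(v,e)$. If $w\in R\cap W_0(v)$ is a tripotent, then so is $v+w$, and $0=\beta(v+w,v+w)=2\beta(v,w)$. By Proposition~\ref{prop:blocks} and weak$^*$-continuity, this handles the first two summands. For $z\in R\cap T(v)$, differentiate $\beta(v_t,v_t)=0$ along the curve of Lemma~\ref{lem:curve} to get $\beta(v,z)=0$.

Thus $\beta(s(f),\cdot)=0$ for every $f\in F$. By Lemma~\ref{lem:comm} with $\Pi=I$, the elements $s(f)$ span a weak$^*$-dense subspace of $R$. Hence $\beta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

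\begin{proof}
(a)$\Rightarrow$(b). The second adjoint of $P$ is a weak$^*$-continuous bicontractive projection on $W$, which we again call $P$. For $x\in W$ and $g\in W_*$, define
\[
\beta(a,b)=g\bigl(PS(a,b)x-S(a,b)Px\bigr),\qquad a,b\in R .
\]
This form is bounded, symmetric and separately weak$^*$-continuous. By~\eqref{eq:Svv} and Proposition~\ref{prop:blocks}, $\beta(v,v)=0$ for all tripotents $v\in R$. Proposition~\ref{prop:polar} gives $\beta=0$. Since $x$ and $g$ are arbitrary, $P$ commutes with $S(a,a)$ for $a\in R$. Replacing $P$ by $P'$ gives the same for $a\in N$. Restricting to $E$ proves (b).

(b)$\Rightarrow$(c). Let $Pa=a$ and $Pb=0$. By (b) and~\eqref{eq:cube}, the elements $a^{[3]}$ and $S(b,b)a$ lie in the range of $P$, while $b^{[3]}$ and $S(a,a)b$ lie in its kernel. This proves the SV-invariance, and
\[
\theta\bigl((a+b)^{[3]}\bigr)=a^{[3]}-S(a,a)b+S(b,b)a-b^{[3]}=(a-b)^{[3]}.
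\]

(c)$\Rightarrow$(d). By (F1), $\|\theta x\|^3=\|\theta(x^{[3]})\|\le\|\theta\|\,\|x\|^3$. So $\|\theta\|^3\le\|\theta\|$, and $\|\theta\|\le1$. Since $\theta^2=I$, the map $\theta$ is an isometry.

(d)$\Rightarrow$(a). We have $P=\frac12(I+\theta)$ and $P'=\frac12(I-\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

\begin{proof}
Here $W=\RR^{m\times n}$. Let $R$ and $N$ be the range and kernel of $P$, and let $P^*$ be its adjoint for the Frobenius inner product. For a compact SVD $X=U\Sigma V^\top$ and $r>0$, put $X^{[r]}=U\Sigma^rV^\top$ and $W_0(X)=W_0(\Ortho(X))$. If $X$ has rank $k$, then $W_0(X)$ is a copy of $\RR^{(m-k)\times(n-k)}$. The implications (c)$\Rightarrow$(d)$\Rightarrow$(a) are immediate.

\emph{Step 1: For $p=\infty$, \textup{(a)} implies \textup{(b)} and \textup{(c)}.}
By Theorem~\ref{thm:main}, $\theta=2P-I$ preserves cubes, and hence $S$. So it preserves tripotents, and by~\eqref{eq:Svv} it maps $W_+(v)$ and $W_0(v)$ onto $W_+(\theta v)$ and $W_0(\theta v)$. A tripotent $v$ has rank one exactly when $\dim W_+(v)=1$. Therefore $\theta$ maps an SVD $\sum_i\sigma_iu_iv_i^\top$ term by term to an SVD, which is (c). In particular $\theta$ is an orthogonal involution, so $P=P^*$. The SV-invariance in (b) is part of Theorem~\ref{thm:main}.

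\emph{Step 2: \textup{(b)} implies \textup{(c)}.}
By SV-invariance, $\Ortho(PX)\in R$. Hence, for the nuclear norm,
\[
\|PX\|_1=\inner{PX}{\Ortho(PX)}=\inner{X}{\Ortho(PX)}\le\|X\|_1 ,
\]
and likewise for $P'$. By duality, $P=P^*$ is bicontractive for the spectral norm, and Step~1 applies.

It remains to prove (a)$\Rightarrow$(b) for $2<p<\infty$. The case $1\le p<2$ then follows by passing to $P^*$ and the conjugate exponent.

\emph{Step 3: First- and second-order conditions.}
The gradient of $\|X\|_p^p/p$ is $J(X)=X^{[p-1]}$. Bicontractivity gives $\|X+Y\|_p\ge\max\{\|X\|_p,\|Y\|_p\}$ for $X\in R$ and $Y\in N$. Hence
\begin{equation}\label{eq:first}
J(R)\subset N^\perp,\qquad J(N)\subset R^\perp .
\end{equation}
The projection $P^*$ has range $N^\perp$ and kernel $R^\perp$, and it is bicontractive for the conjugate exponent. The same reasoning therefore gives
\begin{equation}\label{eq:dual}
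G^{[1/(p-1)]}\in N\qquad\text{for all }G\in R^\perp .
\end{equation}

Apply the Daleckii--Krein formula \cite[Theorem~V.3.3]{Bh} to the $C^1$ function $t|t|^{p-2}$ and the matrix $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. It shows that $J$ is differentiable and that its derivative $H_X$ is self-adjoint. The eigenvalues of $H_X$ are divided differences of this function, which vanish only when both nodes are zero. So $\ker H_X=W_0(X)$, and at a tripotent $H_v=(p-1)\alpha_v+\pi_v$. Differentiating~\eqref{eq:first} shows that $H_XR\perp N$ for $X\in R\cup N$. Equivalently,
\begin{equation}\label{eq:second}
H_XP=P^*H_X\qquad(X\in R\cup N).
\end{equation}
In particular, $W_0(X)$ is $P$-invariant for such $X$.

\emph{Step 4: It suffices to prove $P=P^*$.}
If $P=P^*$, then~\eqref{eq:first} gives $J(R)\subset R$. If $X\in R$ has largest singular value $1$, the iterates $J^k(X)$ converge to the partial isometry belonging to that singular value. Subtracting it and repeating shows that $R$ is SV-invariant, and the same holds for $N$. We now prove $P=P^*$ by induction on $mn$.

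\emph{Step 5: Some nonzero $X\in R\cup N$ has $W_0(X)\ne0$.}
By induction, the restriction of $P$ to $W_0(X)$ satisfies (b). So $W_0(X)$ is spanned by tripotents from $R\cup N$. Choose a nonzero one, $v$. Then $W_+(v)\subset W_0(X)$. By Step~2, Proposition~\ref{prop:blocks} applies inside $W_0(X)$, and it shows that $W_+(v)$ is $P$-invariant. The space $W_0(v)$ is $P$-invariant by Step~3, and by induction it too is spanned by tripotents from $R\cup N$.

A tripotent $w\in R\cup N$ satisfies $J(w)=w$, so~\eqref{eq:first} gives $P^*w=Pw$. Hence $P=P^*$ on the invariant subspaces $W_+(v)$ and $W_0(v)$. Their orthogonal complement $T(v)$ is therefore $P$-invariant. On $T(v)$ we have $H_v=I$, so~\eqref{eq:second} gives $P=P^*$ there as well.

\emph{Step 6: Every nonzero element of $R\cup N$ has full rank.}
We may assume $m\le n$. If $m=1$, the norm is Euclidean and contractive projections are orthogonal. Otherwise, taking the first row is injective on $R$ and on $N$. So $mn\le2n$, which forces $m=2$ and $\dim R=n$.

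Let $X=U\diag(\sigma_1,\sigma_2)V^\top$ be a point where the Frobenius norm attains its maximum or its minimum on $\{X\in R:\|X\|_p=1\}$. By the Lagrange condition, $G=X-\lambda J(X)$ lies in $R^\perp$ for some $\lambda\in\RR$. Suppose $\sigma_1\ne\sigma_2$. Then $G\ne0$, and~\eqref{eq:dual} gives a nonzero $Y=U\diag(y_1,y_2)V^\top$ in $N$, with $y_1,y_2\in\RR$. By~\eqref{eq:first}, $\inner{J(X)}{Y}=\inner{J(Y)}{X}=0$. Hence $y_1y_2\neq0$ and
\[
|y_1/y_2|=(\sigma_2/\sigma_1)^{p-1},\qquad |y_1/y_2|^{p-1}=\sigma_2/\sigma_1 .
\]
Since $(p-1)^2\ne1$, this forces $\sigma_1=\sigma_2$, a contradiction.

So $\sigma_1=\sigma_2=2^{-1/p}$ at both extrema. The Frobenius norm is then constant on this sphere, and the argument applies to each of its points. Thus $J(X)$ is a positive multiple of $X$ for every nonzero $X\in R$, and~\eqref{eq:first} gives $R\perp N$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:alg} and~\ref{cor:dual}}\label{app:cor}

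\begin{proof}
In Corollary~\ref{cor:alg}, if $P$ is bicontractive, then $\theta=2P-I$ is a surjective isometry by Theorem~\ref{thm:main}. It is a triple automorphism by (I1), (I2) or (I3), so its $\pm1$-eigenspaces are subtriples. The converse holds because triple automorphisms are isometric. For Corollary~\ref{cor:dual}, apply Theorem~\ref{thm:main} to the first or second adjoint of $P$. Taking adjoints preserves operator norms, so $\|2P-I\|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

\begin{proof}
If the claim fails for some $\varepsilon$, there are projections $P_k$ on real JB$^*$-triples $E_k$ with $\|P_k\|,\|I-P_k\|\le1+1/k$ and $\|2P_k-I\|>1+\varepsilon$. Ultraproducts of complex JB$^*$-triples are JB$^*$-triples~\cite{Din}. The ultraproduct of the $E_k$ along a free ultrafilter is a closed real subtriple of one of these. The induced projection $P$ on it is bicontractive and has $\|2P-I\|\ge1+\varepsilon$. This contradicts Theorem~\ref{thm:main}.
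\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}

We use two results on $M$-structure. A closed subspace $\mathcal I$ of a Banach space $X$ is an \emph{$M$-ideal} if $X^{**}=\mathcal I^{\perp\perp}\oplus_\infty Z$ for some subspace $Z$. By \cite[Theorem~I.2.2]{HWW}, this holds if for all $x\in B_X$, $y_1,y_2,y_3\in B_{\mathcal I}$ and $\varepsilon>0$ there is $y\in\mathcal I$ with $\|x+y_i-y\|\le1+\varepsilon$ for each $i$. By~\cite{BNPS}, every $\ell_\infty$-summand of the bidual of a real JB$^*$-triple is a triple ideal.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
For $x\in E$, the function $t\mapsto\theta_tx(t)$ is continuous, because $x(0),x(1)\in H$. So $2P-I$ is an isometric involution of $E$, and $P$ is bicontractive.

Let $R=PE$ and $R_t=\{x(t):x\in R\}$. Then $R_t=\CC^{2\times2}$, padded with zeros, for $t<0$, and $R_t=\RR^{2\times4}$ for $t>1$. For $0\le t\le1$, the space $R_t=P_tH$ is Euclidean. The constant function $e$ belongs to $R$. Suppose that some product $[\cdot,\cdot,\cdot]$ makes the Banach space $R$ a real JB$^*$-triple.

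\emph{Step 1: The product acts pointwise.}
Fix $t$ and let $\mathcal I_t=\{x\in R:x(t)=0\}$. The space $R$ is closed under multiplication by continuous real functions. Given $x,y_i,\varepsilon$ as above, choose a continuous $0\le\phi\le1$ with $\phi(t)=1$, supported where all $\|y_i(\cdot)\|<\varepsilon$. Then $y=(1-\phi)x$ lies in $\mathcal I_t$, and
\[
\|x+y_i-y\|=\|\phi x+y_i\|\le1+\varepsilon .
\]
So $R^{**}=\mathcal I_t^{\perp\perp}\oplus_\infty Z$. Both summands are triple ideals, so the projection onto $Z$ is a triple homomorphism.

Multiplying by such cutoffs also shows that evaluation at $t$ identifies $R/\mathcal I_t$ isometrically with $R_t$. This space is finite-dimensional, so $Z\cong(R/\mathcal I_t)^{**}\cong R_t$. Consequently $R_t$, with its given norm, is a real JB$^*$-triple for a product $[\cdot,\cdot,\cdot]_t$ such that
\begin{equation}\label{eq:pointwise}
[x,y,z](t)=[x(t),y(t),z(t)]_t\qquad(x,y,z\in R).
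\end{equation}
Define $\Pi_t:R_t\to R_t$ by $\Pi_tX=[e,[e,X,e]_t,e]_t$.

\emph{Step 2: The outer intervals.}
For $t\notin[0,1]$, the space $R_t$ with its usual product is a complex or real Cartan factor of rank two. By (I3), applied to the identity map, $[\cdot,\cdot,\cdot]_t$ is the usual product. Hence $\Pi_tX=ee^*Xe^*e=X_{11}e$.

\emph{Step 3: The middle interval.}
For $t\in[0,1]$, the unit vector $e$ is the only maximizer of a linear functional on the Euclidean ball of $R_t$. By (F3), it is a tripotent for $[\cdot,\cdot,\cdot]_t$. By the Peirce decomposition, $\Pi_t$ is idempotent. So $\Pi_tP_t$ is an idempotent operator on $H$.

For $h\in H$, regarded as a constant element of $E$, formula~\eqref{eq:pointwise} gives
\[
\Pi_tP_th=[e,[e,Ph,e],e](t).
\]
The right side is continuous on $[-1,2]$. The rank of an idempotent equals its trace, so the rank of $\Pi_tP_t$ on $H$ is constant for $t\in[0,1]$.

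On the other hand, letting $t\uparrow0$ and $t\downarrow1$ in Step~2 gives
\[
\Pi_0P_0h=h_{11}e,\qquad \Pi_1P_1h=(\operatorname{Re}h_{11})\,e .
\]
These operators have real ranks $2$ and $1$, a contradiction.
\end{proof}

\end{document}
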